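\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}{Question}

\newcommand{\nx}{{\bigcirc}}
\newcommand{\snx}{{\odot}}
\newcommand{\hf}{\blacksquare}
\newcommand{\ev}{\blacklozenge}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\C}{\mathfrak C}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\D}{\mathsf D}
\newcommand{\hD}{\mathsf{hD}}
\newcommand{\Grz}{\mathsf{Grz}}
\newcommand{\dyn}[1]{\mathsf{fD}\mbox{-}#1}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Coh}{\mathsf{Coh}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Halt}{\mathsf{Halt}}
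\newcommand{\sd}{\operatorname{sd}}
\newcommand{\up}{{\uparrow}}

\title{A Dichotomy for Dynamic Polyhedral Logic\\ with Finite Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the dynamic logic of a class of compact polyhedra can be axiomatised, where `next' and `eventually' range over finitely many iterations of a piecewise-linear (PL) map. For classes closed under finite disjoint unions there are only two possibilities. If the spatial validities of the class are inherited by subpolyhedra, then the dynamic logic is finitely axiomatisable and decidable. Otherwise it is not even computably enumerable. The first case includes all polyhedra, those of dimension at most $d$, and those embeddable in $\mathbb R^d$. The second includes the PL manifolds of any fixed dimension $d\geq2$. For PL homeomorphisms, the logic is decidable if the class falls under the first case and has bounded dimension, and is not computably enumerable otherwise. Adding spatial reachability destroys enumerability as soon as the class has a member of positive dimension. Finally, with the standard rules, dynamic topological logic with finite iterations is finitely axiomatisable over $\Grz$ spaces but not over all spaces. This answers the two questions on finite iterations posed by Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia.
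\end{abstract}

\section{Introduction}

Dynamic topological logic (DTL) grew out of the proposal of Artemov, Davoren and Nerode~\cite{ADN} to describe a continuous map by two modalities, one for interior and one for a single step of the map. Kremer and Mints~\cite{KM} added `eventually', so that formulas could speak about whole orbits. The resulting logic is undecidable~\cite{KKWZa} and has no finite axiomatisation~\cite{FD14}. For homeomorphisms it is not computably enumerable (c.e.)~\cite{KKWZb}.

Two restrictions are known to help. Gabelaia, Kurucz, Wolter and Zakharyaschev~\cite{GKWZ06} regained decidability by iterating the map a finite, but arbitrary, number of times. Their proof is semantic and gives no axioms. Fern\'andez-Duque and Montacute~\cite{FM} obtained a finite axiomatisation, for infinite time and the Cantor derivative, by restricting to scattered spaces. For the related expanding products, whose language lacks `next', the natural axioms were recently found to be incomplete over linear time~\cite{CFJS}.

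Polyhedral semantics~\cite{BMMP,ABGM} restricts the regions as well as the spaces: variables denote finite unions of open simplices. Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia~\cite{DPL} combined this semantics with PL homeomorphisms and the reachability operator $\gamma$ axiomatised in~\cite{PLR}, and proved completeness for the one-step tenses. As they observe, `eventually' may lead outside the polyhedral sets, a difficulty that disappears under finite iterations. Their paper ends with two questions. Does DTL with finite iterations have a finite axiomatisation, over all spaces or over $\Grz$ spaces? And does its polyhedral version have one, with or without $\gamma$?

We answer both questions, and we solve the second for every class of polyhedra closed under finite disjoint unions. Call a class \emph{hereditary} if each formula of the basic modal language that is valid on it is also valid on all subpolyhedra of its members. This condition does not mention dynamics. Nevertheless, together with dimension, it determines the behaviour of the $\gamma$-free logics with finite iterations:
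\begin{center}
\begin{tabular}{l|l|l}
class of polyhedra & PL maps & PL homeomorphisms\\ \hline
hereditary, bounded dimension & finitely axiomatisable, decidable & decidable\\
hereditary, unbounded dimension & finitely axiomatisable, decidable & not c.e.\\
not hereditary & not c.e. & not c.e.
\end{tabular}
\end{center}
Thus arbitrary polyhedra in $\mathbb R^3$ have a finite complete calculus, whereas surfaces admit no effective complete calculus at all. With $\gamma$, no class with a member of positive dimension has a c.e.\ logic. For topological spaces, the answer is positive over $\Grz$ spaces and negative over all spaces.

The completeness proof uses simulation formulas and Kruskal's theorem, following~\cite{FM}, where a treatment of $\Grz$ by this method was anticipated. The use of Kruskal's theorem goes back to~\cite{GKWZ06}. What we add is that every hereditary class has a finitely axiomatisable spatial logic determined by trees, and that maps between these trees lift to PL maps within the class. For the converse, we show that a failure of heredity always forces certain regions to be connected, and we write a computation along the connection. The shape of that construction is suggested by the sawed trees of~\cite{Convex}. The result for all spaces adapts the formulas and models of~\cite{FD14} to finite time.

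Section~2 sets up the semantics and Section~3 studies hereditary classes. Section~4 presents the calculi, whose completeness is proved in Section~5. Section~6 contains the negative results and the dichotomy. Sections~7 and~8 treat homeomorphisms and arbitrary spaces, and Section~9 lists some remaining problems.

\section{Language and Semantics}

\begin{defi}[The Languages]
The language $\mathcal L$ is given by
\[
\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid\nx\varphi\mid\hf\varphi ,
\]
where $p$ ranges over a countably infinite set of variables. The language $\mathcal L_\gamma$ also allows $\gamma(\varphi,\psi)$. A formula of $\mathcal L$ is \emph{spatial} if it contains neither $\nx$ (`next') nor $\hf$ (`henceforth'). We put
\[
\Diamond\varphi=\neg\Box\neg\varphi,\qquad \ev\varphi=\neg\hf\neg\varphi,\qquad \snx\varphi=\neg\nx\neg\varphi,\qquad \fin=\nx\bot .
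\]
\end{defi}

\begin{defi}[Runs]
A \emph{run} consists of a number $N\geq0$, topological spaces $X_0,\dots,X_N$, continuous maps $f_n\colon X_n\to X_{n+1}$ for $n<N$, and a valuation $V_n$ on each $X_n$. A \emph{position} is a pair $(n,x)$ with $x\in X_n$, and $n$ is its \emph{stage}. Write $f_{n,m}\colon X_n\to X_m$ for the composite map. Variables, Boolean connectives and $\Box$ (interior) are evaluated in $(X_n,V_n)$, and
\begin{itemize}
\item $(n,x)\models\nx\varphi$ iff $n=N$ or $(n+1,f_n(x))\models\varphi$;
\item $(n,x)\models\hf\varphi$ iff $(m,f_{n,m}(x))\models\varphi$ whenever $n\leq m\leq N$;
\item $(n,x)\models\gamma(\varphi,\psi)$ iff some path $\pi\colon[0,1]\to X_n$ has $\pi(0)=x$, $(n,\pi(1))\models\psi$, and $(n,\pi(t))\models\varphi$ for $0<t<1$.
\end{itemize}
A run is \emph{invertible} if each $f_n$ is a homeomorphism. It is an \emph{identity run on $X$} if each $X_n$ is $X$ and each $f_n$ is the identity.
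\end{defi}

So $\fin$ holds exactly at the last stage, and $\snx$ is the version of `next' that requires a next stage to exist. Truth does not depend on earlier stages. Hence a satisfiable formula can always be satisfied at stage $0$.

Polyhedra are compact and non-empty, and classes of polyhedra are non-empty. A subset of a polyhedron is \emph{polyhedral} if it is a union of open cells (relative interiors of simplices) of some triangulation. Finitely many polyhedral sets are unions of cells of a common triangulation. Polyhedral sets are closed under Boolean operations, interior and PL preimages; see~\cite{RS,DPL}.

\begin{defi}[The Logics]
Let $\C$ be a class of polyhedra. A \emph{$\C$-run} is a run in which each $X_n$ belongs to $\C$, each $f_n$ is PL and each $V_n(p)$ is polyhedral. We write $\D(\C)$ for the set of $\mathcal L$-formulas true at all positions of all $\C$-runs, and $\hD(\C)$ for the corresponding set for invertible $\C$-runs. Their versions in $\mathcal L_\gamma$ are $\D_\gamma(\C)$ and $\hD_\gamma(\C)$. The set of spatial formulas in $\D(\C)$ is $\Log(\C)$.
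\end{defi}

Since $N$ is finite, every $\mathcal L$-formula has a polyhedral truth set at each stage of a $\C$-run.

\begin{remark}\label{rem:self}
A dynamic polyhedron $(P,f)$ with $N$ iterations is a run with $X_n=P$ and $f_n=f$ throughout. If $\C$ is closed under finite disjoint unions, these special runs give the same logics, whether or not the valuation may depend on the stage. Indeed, given a run, let $P$ be the disjoint union of the $X_n$, with valuation $V_n$ and map $f_n$ on $X_n$. On $X_N$ use the identity, or $f_{0,N}^{-1}$ in the invertible case. Truth at $(n,x)$ is unchanged for $x\in X_n$. The same applies to classes of topological spaces. We state our theorems for runs, where no closure assumption is needed.
\end{remark}

\begin{lemm}\label{lem:transfer}
Consider runs $(X_n,f_n,V_n)$ and $(X'_n,f'_n,V'_n)$ of the same length. Let $O_n\subseteq X_n$ be open sets with $f_n[O_n]\subseteq O_{n+1}$, and let $\pi_n\colon O_n\to X'_n$ be continuous open maps with $\pi_{n+1}f_n=f'_n\pi_n$ on $O_n$. Let $\varphi\in\mathcal L$, and suppose that $V_n(p)\cap O_n=\pi_n^{-1}V'_n(p)$ for the variables of $\varphi$. Then for $x\in O_n$ we have $(n,x)\models\varphi$ iff $(n,\pi_n(x))\models\varphi$.
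\end{lemm}

\begin{proof}
Induct on $\varphi$. Preimages under continuous open maps commute with interior.
\end{proof}

\section{Hereditary Classes of Polyhedra}

Posets are finite and non-empty, and their open sets are the upsets. The continuous maps between them are the monotone ones, and the continuous open maps are the p-morphisms. Subposets carry the induced order. A \emph{tree} is a rooted poset whose principal downsets are chains. A poset has \emph{height} at most $d$ if its chains have at most $d+1$ elements. We use Kruskal's theorem~\cite{Kruskal} in the following form: in an infinite sequence of trees labelled from a finite set, some tree has a label-preserving order embedding into a later one.

We regard a triangulation $K$ of $P$ as a poset under the face relation. The \emph{carrier map} $c_K\colon P\to K$ sends a point to the simplex whose open cell contains it. This map is continuous, open and onto. Hence $\Log(\C)$ is the logic of the triangulations of members of $\C$. In particular, it is a normal extension of $\Grz$ with the finite model property.

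A \emph{frame} of $\C$ is a poset validating $\Log(\C)$. Upsets and p-morphic images of frames are frames. By the Jankov--Fine theorem~\cite[Ch.~9]{CZ}:
\begin{itemize}
\item[(J)] every rooted frame of $\C$ is a p-morphic image of $\up\sigma=\{\tau\in K:\tau\geq\sigma\}$, for some triangulation $K$ of a member of $\C$ and some $\sigma\in K$.
\end{itemize}
The barycentric subdivision $\sd K$ has the barycentres $b_\sigma$, $\sigma\in K$, as its vertices. As a poset it consists of the non-empty chains of $K$, ordered by inclusion.

The \emph{unravelling} $U(F)$ of a rooted poset $F$ consists of the chains $a_0<\dots<a_k$ in which $a_0$ is the root and each $a_{i+1}$ covers $a_i$. It is ordered by inclusion, which for these chains coincides with end-extension. Thus $U(F)$ is a tree, and $\max\colon U(F)\to F$ is a surjective p-morphism.

\begin{lemm}\label{lem:lift}
Let $h\colon F'\to F$ be a surjective p-morphism of rooted posets, $T$ a tree, and $u\colon T\to F$ monotone and root-preserving. Then $u=hs$ for some monotone root-preserving $s\colon T\to F'$.
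\end{lemm}

\begin{proof}
Send the root to the root. If $s(t)$ is defined and $t'$ is a child of $t$, then $h(s(t))\leq u(t')$. So there is $s(t')\geq s(t)$ with $h(s(t'))=u(t')$.
\end{proof}

\begin{defi}[Hereditary Class]
A class $\C$ is \emph{hereditary} if $\Log(\C)$ is valid on every subpolyhedron of every member of $\C$. A poset \emph{occurs} in $\C$ if it is isomorphic to a subposet of a triangulation of a member of $\C$.
\end{defi}

\begin{lemm}\label{lem:unravel}
If a rooted poset $F$ occurs in $\C$ or is a frame of $\C$, then $U(F)$ occurs in $\C$.
\end{lemm}

\begin{proof}
In either case there is a surjective p-morphism $h\colon F'\to F$, where $F'$ is a rooted subposet of a triangulation $K$ of a member of $\C$. Lift $\max$ to $s\colon U(F)\to F'$ by Lemma~\ref{lem:lift}, and put $e(t)=\{s(t'):t'\subseteq t,\ t'\in U(F)\}$. This is a chain of $K$, and $h[e(t)]=t$. Hence $t\subseteq t'$ iff $e(t)\subseteq e(t')$, so $e$ embeds $U(F)$ into $\sd K$.
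\end{proof}

\begin{prop}\label{prop:her}
The following are equivalent:
\begin{enumerate}
\item $\C$ is hereditary;
\item every poset occurring in $\C$ is a frame of $\C$;
\item every tree occurring in $\C$ is a frame of $\C$;
\item every subposet of a frame of $\C$ is a frame of $\C$.
\end{enumerate}
In this case the unravelling of a rooted frame is a frame, and every spatial formula outside $\Log(\C)$ is refuted at the root of a tree frame.
\end{prop}

\begin{proof}
(1)$\Rightarrow$(2). If $F\subseteq K$, the chains of $F$ form a subcomplex of $\sd K$. This subcomplex is a frame by (1), and $\max$ is a p-morphism from it onto $F$.

(2)$\Rightarrow$(3) and (4)$\Rightarrow$(2) are immediate.

(3)$\Rightarrow$(1). Suppose a spatial formula $\varphi$ fails on a subpolyhedron $Q$ of $P\in\C$. Triangulate $P$ so that $Q$ and the values of the variables of $\varphi$ are unions of cells. Then $\varphi$ fails on a rooted upset $F$ of the subcomplex triangulating $Q$, and hence on $U(F)$. By Lemma~\ref{lem:unravel} and (3), $U(F)$ is a frame. So $\varphi\notin\Log(\C)$.

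(2)$\Rightarrow$(4). It suffices to treat a rooted subposet $G$ of a rooted frame $F$. Take $h\colon\up\sigma\to F$ as in (J). Then $h^{-1}G$ occurs in $\C$, and $h$ maps it p-morphically onto $G$.

The last assertion follows from (3), Lemma~\ref{lem:unravel} and the finite model property.
\end{proof}

Condition (4) says that $\Log(\C)$ is a subframe logic. We need two results of Fine on such logics (\cite{Fine}; see also~\cite[Chs.~9, 11]{CZ}). Each rooted poset $G$ has a \emph{subframe formula}, which fails on a poset $F$ iff some subposet of $F$ maps p-morphically onto $G$. Every extension of $\Grz$ by subframe formulas has the finite model property.

\begin{prop}\label{prop:fa}
Let $\C$ be hereditary.
\begin{enumerate}
\item There is $m\geq1$ such that every tree that is not a frame has a subposet of size at most $m$ that is not a frame.
\item $\Log(\C)$ is finitely axiomatisable. If $\C$ has unbounded dimension, then every poset is a frame and $\Log(\C)=\Grz$.
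\end{enumerate}
\end{prop}

\begin{proof}
(1) By Kruskal's theorem, the trees that are not frames have, up to isomorphism, finitely many minimal members under order embedding.

(2) A poset $F$ embeds into the face poset of a simplex with vertex set $F$, by sending each point to its downset. This settles the case of unbounded dimension.

Suppose the dimension is at most $d$. By (J), frames have height at most $d$. We claim that every non-frame $F$ has a rooted subposet $G$ of size at most $\max\{d+2,m(d+1)\}$ that is not a frame. We may assume that $F$ is rooted. If its height exceeds $d$, take a chain of size $d+2$. Otherwise, $U(F)$ is not a frame, so it has a non-frame subposet $S$ of size at most $m$. Let $G\subseteq F$ be the union of the chains belonging to $S$. Then $G$ contains the root and $|G|\leq m(d+1)$. Covering pairs of $F$ that lie in $G$ are covering pairs of $G$, so $S$ is a subposet of $U(G)$. By Proposition~\ref{prop:her}, neither $U(G)$ nor $G$ is a frame.

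Add to $\Grz$ the subframe formulas of the finitely many rooted non-frames within this size bound. By the claim and Proposition~\ref{prop:her}(4), the resulting logic is valid on exactly the frames of $\C$. Both it and $\Log(\C)$ have the finite model property, so they are equal.
\end{proof}

\begin{prop}\label{prop:examples}
A class is hereditary if it is closed under subpolyhedra, or if all its members have dimension at most $1$. A class with a member of dimension at least $2$ is not hereditary if it consists of PL manifolds (possibly with boundary), or if it is finite.
\end{prop}

\begin{proof}
The first case is trivial. In dimension at most $1$, an occurring tree is a point or a vertex with some of its edges. The latter is a p-morphic image of the upset of that vertex.

The tree consisting of a root and three leaves occurs in a triangle. Suppose it is a p-morphic image of $\up\sigma$ in a triangulated PL manifold. Each leaf is then the image of a maximal simplex. A simplex of codimension one has at most two simplices strictly above it, so it is sent to a leaf, and they are sent to the same leaf. But any two maximal simplices containing $\sigma$ are joined by a sequence of such simplices in which neighbours share a face of codimension one. So only one leaf is attained, a contradiction.

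Let $\C$ be finite, with maximal dimension $d\geq2$. Let $S_k$ be the tree made of $k$ chains of size $d+1$ glued at the root. It occurs in $\C$, since a $d$-simplex contains $k$ smaller $d$-simplices meeting pairwise only in one common vertex. Suppose $S_k$ is a p-morphic image of $\up\sigma$. Every simplex sent to the root begins a chain of size $d+1$, so it is a vertex. Hence $\sigma$ is a vertex, it is the only simplex sent to the root, and its link has at least $k$ components. This is impossible for large $k$, because the points of a polyhedron have finitely many links up to homeomorphism.
\end{proof}

Closing a class under finite disjoint unions changes neither $\Log(\C)$ nor the occurring trees, so it does not affect heredity.

\section{The Axiomatic Systems}

The \emph{standard rules} are modus ponens, uniform substitution, and necessitation for $\Box$, $\nx$ and $\hf$. A logic is \emph{finitely axiomatisable} if these rules generate it from finitely many formulas.

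\begin{defi}
For a normal extension $\Lambda$ of $\Grz$, the logic $\dyn\Lambda$ is generated by the standard rules from the axioms of $\Lambda$ and the following:
\[
\begin{array}{ll@{\qquad\quad}ll}
\mathsf{N1.}&\nx(p\to q)\leftrightarrow(\nx p\to\nx q)&\mathsf{H1.}&\hf(p\to q)\to(\hf p\to\hf q)\\[2pt]
\mathsf{N2.}&\nx\Box p\to\Box\nx p&\mathsf{H2.}&\hf p\leftrightarrow p\wedge\nx\hf p\\[2pt]
\mathsf{N3.}&\Diamond\fin\to\fin&\mathsf{H3.}&\hf(p\to\nx p)\to(p\to\hf p)\\[2pt]
&&\mathsf{H4.}&\ev\fin
\end{array}
\]
\end{defi}

\begin{lemm}\label{lem:derive}
In $\dyn\Lambda$:
\begin{enumerate}
\item $\vdash\neg\nx\varphi\to\nx\neg\varphi$, \ $\vdash\fin\to\nx\varphi$, \ and \ $\vdash\Box\fin\vee\Box\neg\fin$;
\item $\vdash\Diamond(\neg\fin\wedge\nx\varphi)\to\nx\Diamond\varphi$;
\item if $\vdash\beta\to\neg\fin\wedge\nx\beta$, then $\vdash\neg\beta$.
\end{enumerate}
\end{lemm}

\begin{proof}
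By $\mathsf{N1}$, the operator $\nx$ is a normal box and $\vdash\nx\neg\varphi\leftrightarrow(\nx\varphi\to\fin)$. This gives the first two formulas in (1). Axiom $\mathsf{N2}$ yields $\fin\to\Box\fin$, which together with $\mathsf{N3}$ gives the third.

The antecedent of (2) implies $\Diamond\neg\nx\neg\varphi$. By $\mathsf{N2}$ this implies $\neg\nx\Box\neg\varphi$, and by (1) we obtain $\nx\Diamond\varphi$.

For (3), necessitation and $\mathsf{H3}$ give $\vdash\beta\to\hf\beta$. Hence $\vdash\beta\to\hf\neg\fin$, and $\mathsf{H4}$ gives $\vdash\neg\beta$.
\end{proof}

\begin{thm}\label{thm:sound}
For every $\C$, the logic $\dyn{\Log(\C)}$ is sound for $\C$-runs. The logic $\dyn\Grz$ is sound for runs whose spaces validate $\Grz$.
\end{thm}

\begin{proof}
The spatial axioms hold at each stage. Axiom $\mathsf{N2}$ follows from continuity, and $\mathsf{N3}$ holds because the truth of $\fin$ depends only on the stage. The other axioms hold along every finite orbit. Substitution preserves validity because the truth sets of a formula at the various stages are admissible values for a variable. The other rules clearly preserve validity.
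\end{proof}

\section{Completeness for Hereditary Classes}

In this section $\C$ is hereditary, $\Lambda=\Log(\C)$, and $\vdash$ refers to $\dyn\Lambda$. Fix $\varphi\in\mathcal L$. Let $\Sigma$ be a finite set of formulas, closed under subformulas, that contains $\varphi$ and $\fin$, and contains $\nx\hf\psi$ whenever it contains $\hf\psi$. Its \emph{atoms} are its variables and its members of the form $\nx\psi$ or $\hf\psi$. Treating the atoms as distinct variables, we can read every member of $\Sigma$ as a spatial formula.

Let $\Coh$ be the conjunction of
\[
\Box\fin\vee\Box\neg\fin,\qquad \fin\to\nx\psi\quad(\nx\psi\in\Sigma),\qquad \hf\psi\leftrightarrow\psi\wedge\nx\hf\psi\quad(\hf\psi\in\Sigma).
\]
By Lemma~\ref{lem:derive}(1) and $\mathsf{H2}$ we have $\vdash\Box\Coh$.

\begin{defi}[States]
A \emph{state} $w$ is a tree frame of $\C$ with a valuation of the atoms that makes $\Coh$ true everywhere. We write $\ell_w(t)$ for the set of members of $\Sigma$ true at the node $t$. The atom $\fin$ is true at all nodes or at none, and in the first case $w$ is \emph{final}.
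\begin{itemize}
\item $w\sqsubseteq v$ if some monotone root-preserving $e\colon w\to v$ satisfies $\ell_v(e(t))=\ell_w(t)$ for all $t$.
\item $w\rightsquigarrow v$ if $w$ is not final and some monotone root-preserving $g\colon w\to v$ satisfies
\[
\nx\psi\in\ell_w(t)\iff\psi\in\ell_v(g(t))\qquad\text{for all $t$ and all }\nx\psi\in\Sigma .
\]
\end{itemize}
A state $w$ \emph{terminates} if there is a sequence $w=w_0\rightsquigarrow\dots\rightsquigarrow w_N$ with $N\geq 0$ and $w_N$ final.
\end{defi}

The relation $\sqsubseteq$ is a well-quasi-order. Indeed, an infinite sequence of states has an infinite subsequence with constant root label. Kruskal's theorem embeds one member of this subsequence into a later one, and we may redefine the embedding at the root so that it preserves roots. Consequently every set $S$ of states has a \emph{basis}: a finite $B\subseteq S$ such that each $w\in S$ has some $v\in B$ with $v\sqsubseteq w$.

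Define formulas by recursion from the leaves, with $t'$ ranging over the children of $t$:
\begin{align*}
\Sim(w,t)&=\bigwedge_{\psi\in\ell_w(t)}\psi\ \wedge\bigwedge_{\psi\in\Sigma\setminus\ell_w(t)}\neg\psi\ \wedge\ \bigwedge_{t'}\Diamond\Sim(w,t'),\\
\Next(w,t)&=\bigwedge_{\nx\psi\in\ell_w(t)}\psi\ \wedge\bigwedge_{\nx\psi\in\Sigma\setminus\ell_w(t)}\neg\psi\ \wedge\ \bigwedge_{t'}\Diamond\Next(w,t').
\end{align*}
We omit $t$ when it is the root.

\begin{lemm}\label{lem:sim}
\leavevmode
\begin{enumerate}
\item If $w\sqsubseteq v$, then $\Sim(v)\to\Sim(w)$, read as a spatial formula in the atoms, is a theorem of $\mathsf{S4}$.
\item Let $\theta$ be a spatial formula in the atoms, and let $B$ be a basis of the set of states whose root satisfies $\theta$. Then $\vdash\theta\to\bigvee_{v\in B}\Sim(v)$.
\item If $w$ is not final, then $\vdash\Sim(w)\to\nx\Next(w)$, and $w\rightsquigarrow v$ for every state $v$ whose root satisfies $\Next(w)$.
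\end{enumerate}
\end{lemm}

\begin{proof}
(1) In $\mathsf{S4}$ we have $\Sim(v,s)\to\Diamond\Sim(v,s')$ whenever $s\leq s'$. If $e$ witnesses $w\sqsubseteq v$, induction from the leaves therefore gives $\Sim(v,e(t))\to\Sim(w,t)$.

(2) It suffices to show that the spatial formula $\Box\Coh\wedge\theta\to\bigvee_{v\in B}\Sim(v)$ belongs to $\Lambda$. If it does not, then by Proposition~\ref{prop:her} it fails at the root of a model on a tree frame. This model is a state $w$ whose root satisfies $\theta$, so $v\sqsubseteq w$ for some $v\in B$. The root satisfies $\Sim(w)$, and hence $\Sim(v)$ by (1), a contradiction.

(3) We prove $\vdash\Sim(w,t)\to\nx\Next(w,t)$ by induction from the leaves. Since $\nx$ is normal, we can treat the conjuncts of $\Next(w,t)$ separately. The first group is immediate, and the second follows from Lemma~\ref{lem:derive}(1). For a child $t'$, the induction hypothesis gives $\vdash\Sim(w,t')\to\neg\fin\wedge\nx\Next(w,t')$. By Lemma~\ref{lem:derive}(2), $\Diamond\Sim(w,t')$ implies $\nx\Diamond\Next(w,t')$.

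If the root of $v$ satisfies $\Next(w)$, define $g$ from the root upwards so that $g(t)$ satisfies $\Next(w,t)$. The diamond conjuncts let us choose $g(t')\geq g(t)$ for each child $t'$ of $t$. Then $g$ witnesses $w\rightsquigarrow v$.
\end{proof}

\begin{lemm}\label{lem:terminate}
If $w$ does not terminate, then $\vdash\neg\Sim(w)$.
\end{lemm}

\begin{proof}
Let $B$ be a basis of the non-terminating states, and put $\beta=\bigvee_{u\in B}\Sim(u)$. By Lemma~\ref{lem:sim}(1), $\vdash\Sim(v)\to\beta$ for every non-terminating $v$. So it is enough to refute $\beta$.

Let $u\in B$. It is not final, so $\vdash\Sim(u)\to\neg\fin\wedge\nx\Next(u)$. Every state $v$ whose root satisfies $\Next(u)$ has $u\rightsquigarrow v$, and therefore does not terminate. By Lemma~\ref{lem:sim}(2), $\vdash\Next(u)\to\beta$. Thus $\vdash\beta\to\neg\fin\wedge\nx\beta$, and Lemma~\ref{lem:derive}(3) gives $\vdash\neg\beta$.
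\end{proof}

It remains to turn a terminating state into a run. Its spaces must be members of $\C$, and its maps must be defined on the whole of these polyhedra.

\begin{lemm}\label{lem:realise}
If $w$ terminates and $\varphi$ belongs to its root label, then $\varphi$ is satisfied in a run of finite trees and in a $\C$-run.
\end{lemm}

\begin{proof}
Let $w=w_0\rightsquigarrow\dots\rightsquigarrow w_N$ with $w_N$ final. Write $T_n$ for the tree of $w_n$ and $g_n\colon T_n\to T_{n+1}$ for the witnessing maps. With the valuations of variables given by the states, these form a run. For $\psi\in\Sigma$ we claim that $(n,t)\models\psi$ iff $\psi\in\ell_{w_n}(t)$. The cases of variables, Boolean connectives and $\Box$ are immediate. The case of $\nx$ follows from the choice of $g_n$ when $n<N$, and from $\Coh$ when $n=N$. For $\hf$, the same two facts give
\[
\hf\psi\in\ell_{w_n}(t)\iff\psi\in\ell_{w_n}(t)\text{ and }\bigl(n=N\text{ or }\hf\psi\in\ell_{w_{n+1}}(g_n(t))\bigr),
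\]
and we use downward induction on $n$. So $\varphi$ holds at the root of $T_0$.

By (J), choose $P_n\in\C$, triangulations $K_n$, and surjective p-morphisms $h_n\colon\up\sigma_n\to T_n$. By Lemma~\ref{lem:lift}, there are monotone maps $s_n\colon T_n\to\up\sigma_n$ with $h_ns_n=\mathrm{id}$. Define $G_n\colon K_n\to K_{n+1}$ by
\[
G_n(\tau)=\begin{cases}s_{n+1}g_nh_n(\tau)&\text{if }\tau\geq\sigma_n,\\ \sigma_{n+1}&\text{otherwise.}\end{cases}
\]
This map is monotone, because $\up\sigma_n$ is an upset and all values are at least $\sigma_{n+1}$. Hence $b_\tau\mapsto b_{G_n(\tau)}$ is a simplicial map from $\sd K_n$ to $\sd K_{n+1}$, and it determines a PL map $f_n\colon P_n\to P_{n+1}$.

A point in the open cell of a chain $\tau_0<\dots<\tau_k$ has carrier $\tau_k$ in $K_n$, and its image has carrier $G_n(\tau_k)$. That is, $c_{K_{n+1}}f_n=G_nc_{K_n}$. Put $O_n=c_{K_n}^{-1}(\up\sigma_n)$ and $\pi_n=h_nc_{K_n}\colon O_n\to T_n$. Then $f_n[O_n]\subseteq O_{n+1}$ and $\pi_{n+1}f_n=g_n\pi_n$ on $O_n$. Pull the valuations back along the $\pi_n$ and apply Lemma~\ref{lem:transfer}.
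\end{proof}

\begin{thm}\label{thm:complete}
If $\C$ is hereditary, then $\D(\C)=\dyn{\Log(\C)}$, and this logic is finitely axiomatisable and decidable.
\end{thm}

\begin{proof}
Soundness is Theorem~\ref{thm:sound}. Suppose $\nvdash\neg\varphi$. By Lemma~\ref{lem:sim}(2), some state $w$ has $\varphi$ in its root label and $\nvdash\neg\Sim(w)$. By Lemma~\ref{lem:terminate} it terminates, and by Lemma~\ref{lem:realise} $\varphi$ is satisfied in a $\C$-run.

Finite axiomatisability follows from Proposition~\ref{prop:fa}, so validity is c.e. The same proposition shows that being a frame of $\C$ is decidable. Hence satisfiability is also c.e.: search for a sequence of states as in Lemma~\ref{lem:realise}.
\end{proof}

\begin{coro}\label{cor:grz}
With finite iterations, $\dyn\Grz$ is sound and complete for the class of all polyhedra with PL maps. It is also sound and complete for each of the following classes, with continuous maps: finite posets, scattered spaces, and all $\Grz$ spaces.
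\end{coro}

\begin{proof}
For polyhedra, use Theorem~\ref{thm:complete} and Proposition~\ref{prop:fa}(2). The other classes validate $\Grz$ and contain all finite trees, so Theorem~\ref{thm:sound} and Lemma~\ref{lem:realise} apply.
\end{proof}

\section{Non-Axiomatisability and the Dichotomy}

We first show how a connected set can carry a computation. The orbit of each point spells a configuration, and the machine moves as we travel through the set. Cyclic colourings of connected regions are used for a related purpose in~\cite{KNPZ}. We cannot control the direction of travel, but for a deterministic machine this does not matter, as Post observed in his treatment of Thue systems~\cite{Post}.

Let $M$ be a deterministic Turing machine with a one-way infinite tape, started on the blank tape. From $M$ one computes a finite alphabet $S$, containing distinct letters $\sharp,\mathsf s,\mathsf b,\mathsf h$, and a local rule $\delta\colon S^3\to S$, by the usual coding of configurations. Here $\sharp$ marks the ends, $\mathsf b$ is a blank cell, and $\mathsf s$ is a blank cell scanned in the initial state. The letter $\mathsf h$ is written when $M$ halts and is never erased. A head that moves onto $\sharp$ disappears.

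For a word $u$, let $\Phi(u)$ keep the first and last letters of $u$ and replace each other letter $u_n$ by $\delta(u_{n-1},u_n,u_{n+1})$. Say that $u$ \emph{halts} if some $\Phi^k(u)$ contains $\mathsf h$. Then $u$ halts iff $\Phi(u)$ halts, and $M$ halts iff some word $\sharp\,\mathsf s\,\mathsf b^n\sharp$ halts.

Use the letters as variables, together with \emph{colours} $c_i$ for $i\in\mathbb Z_3$. The \emph{forbidden pairs} are the following, for all $i$ and all letters $a,a',a'',e$:
\[
\begin{array}{ll}
(c_i\wedge a,\ \ c_i\wedge a')&\text{where }a\neq a',\\[2pt]
(c_i\wedge a\wedge\snx a'\wedge\snx\snx a'',\ \ c_{i+1}\wedge\snx e)&\text{where }e\neq\delta(a,a',a'').
\end{array}
\]
Let $\mathsf{one}$ say that exactly one letter is true. With $(\alpha,\beta)$ ranging over the forbidden pairs, put
\begin{align*}
\Comp&=\Bigl(\bigvee_i\hf c_i\Bigr)\wedge\hf\mathsf{one}\wedge\sharp\wedge\hf(\fin\to\sharp)\wedge\bigwedge_{(\alpha,\beta)}\hf\bigl(\neg(\alpha\wedge\Diamond\beta)\wedge\neg(\beta\wedge\Diamond\alpha)\bigr),\\
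\Init&=\snx\bigl(\mathsf s\wedge\snx\hf(\mathsf b\vee\fin)\bigr),\qquad\qquad\Halt=\ev\mathsf h .
\end{align*}
In the rest of this section, truth at a point means truth at stage $0$ unless another stage is named.

\begin{lemm}\label{lem:connected}
In any run, suppose that $\Comp$ holds throughout a connected set $W\subseteq X_0$, and that $W$ contains a point satisfying $\Init$ and a point satisfying $\Halt$. Then $M$ halts.
\end{lemm}

\begin{proof}
The orbit of each $y\in W$ spells a word of length $N+1$ that begins and ends with $\sharp$. Choose also a colour that holds along this orbit. This partitions $W$ into finitely many sets $W_{i,u}$, indexed by colour and word.

Suppose $y\in W_{i,u}$ lies in the closure of $W_{i',u'}$. By continuity, $f_{0,n}(y)$ lies in the closure of $f_{0,n}[W_{i',u'}]$ for every $n$. The last conjunct of $\Comp$ then gives $u'=u$ if $i'=i$, gives $u'=\Phi(u)$ if $i'=i+1$, and gives $u=\Phi(u')$ if $i=i'+1$. In all cases $u$ halts iff $u'$ does.

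Hence the points whose word halts form a clopen subset of $W$. It is non-empty, so it is all of $W$. A point satisfying $\Init$ has a word of the form $\sharp\,\mathsf s\,\mathsf b^n\sharp$, so $M$ halts.
\end{proof}

Call a real function on a polyhedral subset of $P$ \emph{tame} if it is continuous and the preimage of every interval is polyhedral.

\begin{lemm}\label{lem:paint}
Suppose that $M$ halts, that $B\subseteq P$ is polyhedral, and that $\zeta\colon B\to[0,1]$ is tame. Then there is an identity run on $P$, with polyhedral valuations, in which $\Comp$ holds on $B$, $\Init$ on $\zeta^{-1}(0)$, and $\Halt$ on $\zeta^{-1}(1)$.
\end{lemm}

\begin{proof}
Choose $u=\sharp\,\mathsf s\,\mathsf b^n\sharp$ and $r$ such that $\Phi^r(u)$ contains $\mathsf h$, and let $N+1$ be the length of $u$. Partition $[0,1]$ into consecutive non-degenerate intervals $J_0,\dots,J_r$. Give the points of $\zeta^{-1}J_k$ the colour $c_{k\bmod3}$ at all stages, and let them spell $\Phi^k(u)$. Make all letters and colours false outside $B$. A point of $\zeta^{-1}J_k$ is in the closure of $\zeta^{-1}J_{k'}$ only if $|k-k'|\leq1$, so the last conjunct of $\Comp$ holds on $B$. The other requirements are immediate.
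\end{proof}

\begin{thm}\label{thm:gamma}
If $\C$ has a member of positive dimension, then neither $\D_\gamma(\C)$ nor $\hD_\gamma(\C)$ is c.e.
\end{thm}

\begin{proof}
Consider $\Init\wedge\Comp\wedge\gamma(\Comp,\Comp\wedge\Halt)$. If this formula is satisfiable, then $M$ halts, by Lemma~\ref{lem:connected} applied to the image of the path. If $M$ halts, the formula is satisfied in an identity run, by Lemma~\ref{lem:paint} applied to a segment with an affine parameter. So its negation is valid iff $M$ does not halt.
\end{proof}

Without $\gamma$, the connected set has to be supplied by the geometry. We will describe a tree whose consecutive leaves may be joined by bridges, each carrying a halting computation. If the tree occurs in $\C$, it can be drawn with the help of bridges. If it is not a frame, it cannot be drawn without them.

Given a tree $T$, list its leaves as $l_1,\dots,l_m$ in depth-first order. The indices of the leaves above a node $t$ are then consecutive. Let $I_t\subseteq[1,m]$ be their convex hull in $\mathbb R$. Nodes other than leaves are \emph{inner}.

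\begin{lemm}\label{lem:geometry}
Suppose that $T$ is a subposet of a triangulation of $P$. Then there are a subpolyhedron $A\subseteq P$ and a continuous open surjection $\mu\colon A\to T$ with polyhedral fibres that have the following property. If $Y$ is the preimage of the inner nodes, then $Y$ is closed and there is a tame $\eta\colon P\setminus Y\to[1,m]$ such that
\begin{enumerate}
\item $\eta=j$ on $\mu^{-1}(l_j)$;
\item every $y\in Y$ has a neighbourhood $O$ in $P$ with $\eta[O\setminus Y]\subseteq I_{\mu(y)}$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $T\subseteq K_0$ and $K=\sd K_0$, so that the elements of $K$ are chains of $K_0$. For $\rho\in K$, let $\nu(\rho)=\max(\rho\cap T)$, or the root of $T$ if $\rho\cap T$ is empty. Then $\nu\colon K\to T$ is monotone. Let $K_A$ be the subcomplex of chains contained in $T$, and $K_Y$ the subcomplex of chains of inner nodes. The restriction of $\nu$ to $K_A$ is a p-morphism onto $T$. Take $A=|K_A|$ and $\mu=\nu c_K$ on $A$. Then $Y=|K_Y|$.

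Write $x=\sum_{\rho\in K}\lambda_\rho(x)b_\rho$ in the barycentric coordinates of $\sd K$. The \emph{support} $\{\rho:\lambda_\rho(x)>0\}$ is a chain in $K$ with greatest element $c_K(x)$. So for $x\notin Y$ the support is not contained in $K_Y$, and we may define
\[
\eta(x)=\frac{\sum_{\rho\notin K_Y}\lambda_\rho(x)\,\min I_{\nu(\rho)}}{\sum_{\rho\notin K_Y}\lambda_\rho(x)} .
\]
This function is continuous. On each simplex of $\sd K$, comparing $\eta$ with a constant amounts to a linear inequality, so $\eta$ is tame.

If $\mu(x)=l_j$, then $c_K(x)$ is a chain of $T$ ending in $l_j$. Any subchain $\rho$ outside $K_Y$ contains $l_j$, so $I_{\nu(\rho)}=\{j\}$. This proves (1).

For (2), let $\rho_0=c_K(y)$ and $O=\{x:\lambda_{\rho_0}(x)>0\}$. Let $x\in O$, and let $\rho\notin K_Y$ be in its support. Then $\rho$ is comparable with $\rho_0$, and it is not below $\rho_0$ because $K_Y$ is a subcomplex. So $\nu(\rho)\geq\mu(y)$ and $I_{\nu(\rho)}\subseteq I_{\mu(y)}$. Thus, for $x\in O\setminus Y$, the value $\eta(x)$ is a convex combination of points of $I_{\mu(y)}$.
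\end{proof}

Take new variables $q_t$ for $t\in T$, and $r_j$ for $1\leq j<m$. The variable $r_j$ marks the bridge between $l_j$ and $l_{j+1}$. Let $\Psi$ be the conjunction of the following:
\begin{itemize}
\item[(B1)] exactly one of the variables $q_t$, $r_j$ is true;
\item[(B2)] $q_t\to\Diamond q_s$, for $t<s$;
\item[(B3)] $q_t\to\Box\bigl(\bigvee_{s\geq t}q_s\vee\bigvee_{[j,j+1]\subseteq I_t}r_j\bigr)$;
\item[(B4)] $r_j\to\Box(r_j\vee q_{l_j}\vee q_{l_{j+1}})$;
\item[(B5)] $r_j\to\Comp\wedge(\Diamond q_{l_j}\to\Init)\wedge(\Diamond q_{l_{j+1}}\to\Halt)$.
\end{itemize}
Put $\varphi_{T,M}=q_{\mathrm{root}}\wedge\Box\Psi$.

\begin{lemm}\label{lem:build}
If $T$ occurs in $\C$ and $M$ halts, then $\varphi_{T,M}$ is satisfied in an identity $\C$-run.
\end{lemm}

\begin{proof}
Apply Lemma~\ref{lem:geometry} to a suitable $P\in\C$. Put $V_0(q_t)=\mu^{-1}(t)$ for inner $t$, and
\[
V_0(q_{l_j})=\eta^{-1}\bigl(j-\tfrac13,j+\tfrac13\bigr),\qquad V_0(r_j)=\eta^{-1}\bigl[j+\tfrac13,j+\tfrac23\bigr].
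\]
Let $B=\bigcup_jV_0(r_j)$, and let $\zeta=3(\eta-j)-1$ on $V_0(r_j)$. This is a tame function on $B$. Interpret the letters and colours by Lemma~\ref{lem:paint}.

We check that $\Psi$ holds everywhere. Clause (B1) is clear. If $t<s$, then $\mu^{-1}(t)$ lies in the closure of $\mu^{-1}(s)$ because $\mu$ is open, and $\mu^{-1}(s)\subseteq V_0(q_s)$ by Lemma~\ref{lem:geometry}(1). This gives (B2).

For (B3) with $t$ inner, consider the points near some $y\in\mu^{-1}(t)$. Those in $Y$ satisfy some $q_s$ with $s\geq t$, by continuity of $\mu$. The others have $\eta$-value in $I_t$. Since $I_t$ has integer endpoints, they satisfy some $q_{l_j}$ with $l_j\geq t$ or some $r_j$ with $[j,j+1]\subseteq I_t$. Clause (B3) for leaves and clause (B4) hold because $\eta$ is continuous on an open set.

Finally, a point of $V_0(r_j)$ has $\zeta=0$ if it is in the closure of $V_0(q_{l_j})$, and $\zeta=1$ if it is in the closure of $V_0(q_{l_{j+1}})$. This gives (B5). So $\varphi_{T,M}$ holds at every point that $\mu$ sends to the root.
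\end{proof}

\begin{lemm}\label{lem:collapse}
If $\varphi_{T,M}$ is satisfied in a $\C$-run and $M$ does not halt, then $T$ is a frame of $\C$.
\end{lemm}

\begin{proof}
Let $\varphi_{T,M}$ hold at a point of $X_0$, and let $O\subseteq X_0$ be the open set where $\Box\Psi$ holds. Triangulate $X_0$ so that $O$ and all the sets $V_0(q_t)$ and $V_0(r_j)$ are unions of cells. The simplices whose cells lie in $O$ form an upset $E$.

Each connected component $W$ of $O\cap V_0(r_j)$ is a union of cells. By (B5) and Lemma~\ref{lem:connected}, $W$ cannot meet both the closure of $V_0(q_{l_j})$ and the closure of $V_0(q_{l_{j+1}})$. Define $h\colon E\to T$ as follows. Send the cells satisfying $q_t$ to $t$. Send all cells of such a component $W$ to $l_j$ if $W$ meets the closure of $V_0(q_{l_j})$, and to $l_{j+1}$ otherwise.

Let $\tau\leq\tau'$ in $E$. If $\tau$ satisfies $q_t$, then by (B3) $\tau'$ satisfies some $q_s$ with $s\geq t$, or some $r_j$ with $l_j,l_{j+1}\geq t$. So $h(\tau')\geq h(\tau)$. If $\tau$ lies in a component $W$ as above, then by (B4) $\tau'$ lies in $W$ or satisfies $q_{l_j}$ or $q_{l_{j+1}}$. In each case $h(\tau')=h(\tau)$. Thus $h$ is monotone.

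The back condition holds at cells satisfying some $q_t$ by (B2), and at the remaining cells because they are sent to leaves. The image of $h$ is therefore an upset, and it contains the root. So $T$ is a p-morphic image of the frame $E$.
\end{proof}

\begin{thm}[Dichotomy]\label{thm:main}
For every class $\C$ of polyhedra, the following are equivalent:
\begin{enumerate}
\item $\C$ is hereditary;
\item $\D(\C)$ is finitely axiomatisable;
\item $\D(\C)$ is decidable;
\item $\D(\C)$ is c.e.
\end{enumerate}
If these conditions hold, then $\D(\C)=\dyn{\Log(\C)}$. If they fail, then $\D(\C)$ and $\hD(\C)$ are both $\Pi^0_1$-hard.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:complete}, (1) implies (2), (3) and the stated equality. Each of (2) and (3) implies (4). If (1) fails, Proposition~\ref{prop:her} provides a tree $T$ that occurs in $\C$ and is not a frame. Fix this tree. By Lemmas~\ref{lem:build} and~\ref{lem:collapse},
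\[
M\text{ does not halt}\iff\neg\varphi_{T,M}\in\D(\C)\iff\neg\varphi_{T,M}\in\hD(\C).
\]
Since $\varphi_{T,M}$ is computable from $M$, both logics are $\Pi^0_1$-hard, and (4) fails.
\end{proof}

\section{Invertible Dynamics}

For homeomorphisms, dimension matters as well. We use the following result of~\cite{GKWZ05}: if two classes of transitive Kripke frames both have unbounded depth, then the logic of their products is undecidable. That paper also notes the decidability of certain products with a factor of bounded depth. In our case the bounded factor must in addition omit finitely many subposets.

\begin{thm}\label{thm:homeo}
If $\C$ is hereditary and has bounded dimension, then $\hD(\C)$ is decidable. In all other cases it is not c.e.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main} we may assume that $\C$ is hereditary. Transporting the valuations to $X_0$ turns an invertible run into an identity run. The finitely many sets $V_n(p)$ relevant to a formula are unions of cells of one triangulation. So, by Lemma~\ref{lem:transfer} and (J), a formula is satisfiable in an invertible $\C$-run iff it is satisfiable in an identity run on a frame of $\C$. By unravelling, we may take the frame to be a tree and the point to be its root.

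If the dimension is unbounded, then all posets are frames, and the complement of $\hD(\C)$ is c.e. The $\nx$-free fragment of $\hD(\C)$ is the logic of products of finite linear orders with finite posets, which is undecidable. Hence $\hD(\C)$ is not c.e.

Now let the dimension be at most $d$, and take $m$ from Proposition~\ref{prop:fa}(1). Define the \emph{kind} $\kappa$ of a tree by recursion: it records, for each kind $\kappa'$, the number $\kappa(\kappa')$ of immediate subtrees of kind $\kappa'$, truncated at $m$. Trees of height at most $d$ have finitely many kinds. A set of at most $m$ nodes meets at most $m$ immediate subtrees. So, by induction, trees of the same kind have the same subposets of size at most $m$, up to isomorphism. Whether a tree is a frame therefore depends only on its kind.

Let $\Sigma$ be the set of subformulas of the input $\varphi$. A \emph{history} is a word $u=u_0\dots u_N$ of subsets of $\Sigma$ that obeys the truth clauses for the Boolean connectives, $\nx$ and $\hf$, and in which $\Box\psi\in u_n$ implies $\psi\in u_n$. A history $u'$ \emph{fits} $u$ if it has the same length and $\Box\psi\in u_n$ always implies $\Box\psi\in u'_n$. Let $R_\kappa$ be the set of histories realised at the root in identity runs on trees of kind $\kappa$.

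A history $u$ belongs to $R_\kappa$ iff one can choose, for each $\kappa'$, a list of $\kappa(\kappa')$ members of $R_{\kappa'}$ fitting $u$, such that the following holds:
\begin{quote}
whenever $\psi\in u_n$ and $\Box\psi\in\Sigma\setminus u_n$, there is $u'$ with $\Box\psi\notin u'_n$ that either is on one of the lists, or fits $u$ and belongs to some $R_{\kappa'}$ with $\kappa(\kappa')=m$.
\end{quote}
For necessity, take the histories of the children of the root. For sufficiency, place runs realising the listed histories and the additional witnesses above a new root, whose variables are interpreted according to $u$. The additional subtrees do not change the kind, and induction on formulas shows that the root has history $u$.

A word of the same length as $u$ can be coded by a tuple of sets of positions of $u$. Hence, by recursion on kinds, we can compute from $\varphi$ a monadic second-order definition of each $R_\kappa$. Now $\varphi$ is satisfiable iff $\varphi\in u_0$ for some $u\in R_\kappa$, where $\kappa$ is one of the finitely many kinds of tree frames. This can be decided, because monadic second-order logic over finite words is decidable~\cite{Buchi}.
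\end{proof}

\section{Arbitrary Topological Spaces}

Corollary~\ref{cor:grz} does not extend to all spaces. We use variants of the formulas of Fern\'andez-Duque~\cite{FD14}. For $k\geq3$ and variables $p_i$, $i\in\mathbb Z_k$, put
\[
\theta_i=p_i\wedge\hf\Bigl(\Diamond p_0\to\bigwedge_j(p_j\to\nx p_{j+1})\Bigr),\qquad
\chi_k=\Bigl(\Box\bigwedge_i\Diamond\nx\theta_i\Bigr)\to\nx\hf\Diamond p_0 .
\]

\begin{lemm}\label{lem:chi}
The formula $\chi_k$ is true in every run.
\end{lemm}

\begin{proof}
We may work at stage $0$ and assume $N\geq1$. Let $O$ be the open set where the antecedent holds, and let $A_i$ be the set of points of $O$ satisfying $\nx\theta_i$. Each $A_i$ is dense in $O$. We show by induction on $n$, for $1\leq n\leq N$, that $p_{i+n-1}$ holds on $f_{0,n}[A_i]$ for all $i$. This is clear for $n=1$. If it holds for $n$, then $p_0$ holds on $f_{0,n}[A_{1-n}]$, so by continuity $\Diamond p_0$ holds on $f_{0,n}[O]$. If $n<N$, the second conjunct of $\theta_i$ now gives the claim for $n+1$. In particular $\Diamond p_0$ holds on $f_{0,n}[O]$ for $1\leq n\leq N$.
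\end{proof}

Given $k$ and a bound $E$ on modal depth, put $J=E+k$, $L=J+E+2$ and $R=(k-1)L$. For an integer $a$, let
\[
W_a=\{*\}\cup\{(j,i):0\leq j\leq a,\ i\in\mathbb Z_k,\ j+i\neq0\text{ in }\mathbb Z_k\}.
\]
Preorder this set by $(j,i)\leq(j',i')$ iff $j\geq j'$, with $*$ strictly above all other points, and give it the upset topology. We call $j$ the \emph{level} of $(j,i)$. The variable $p_i$ is true exactly at the points $(j,i)$, and all other variables are false. Define $g(j,i)=(j-1,i+1)$ for $j\geq1$, and let $g$ send all other points to $*$. This is a monotone map from $W_a$ to $W_{a-1}$.

We build a run $\mathcal R$ with $N=2(E+1)R$. The \emph{offset} of stage $n$ is $n\bmod L$, and the space at offset $t$ is $W_{J-t}$. At offsets below $L-1$ the map is $g$. At offset $L-1$ the space is $\{*\}$, and we send $*$ to a point of level $J$, running cyclically through the $k-1$ such points. The run is periodic with period $R$. It has an $R$-periodic \emph{main orbit}, which starts at a point of level $J$ at stage $0$. Every orbit joins the main orbit within $L$ steps, provided that many stages remain.

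\begin{lemm}\label{lem:indist}
Let $\psi$ have modal depth at most $e\leq E$, and put $N_e=N-2eR$. Two positions of $\mathcal R$ at stages at most $N_e$ agree on $\psi$ in each of the following cases:
\begin{itemize}
\item[(a)] they have the same point, and their stages are congruent modulo $R$;
\item[(b)] they have the same point, and both offsets are below $L-e$;
\item[(c)] their points are $(j,i)$ and $(j',i)$ with $j,j'\geq e$.
\end{itemize}
\end{lemm}

\begin{proof}
Note that offsets up to $J+1$ are always below $L-e$. We induct on $e$. Variables and Boolean connectives are immediate. Let $\psi$ have depth at most $e<E$, and take two positions related by one of the conditions for $e+1$.

Their successors are related by the same condition for $e$. This handles $\nx\psi$.

For $\Box\psi$ in cases (a) and (b), the same points lie above the given point at both stages, and the same condition applies to each of them. In case (c), match $*$ and the points of level below $e$ with themselves, using (b). Match any other point with a point of level $e$ or $e+1$ that has the same second coordinate, using (c). Such a point exists, and it lies above the given point of the other position.

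For $\hf\psi$, let $\Omega$ be the part of the main orbit at stages $n$ with $N_e-R<n\leq N_e$. Every position at a stage at most $N_e$ agrees on $\psi$ with a position in $\Omega$. If its offset exceeds $J$, it lies on the main orbit and (a) applies. Otherwise (b) applies, because $\Omega$ visits every point of $W_J$ at an offset at most $J+1$. Moreover, every orbit starting at a stage at most $N_{e+1}$ passes through all of $\Omega$. So $\hf\psi$ holds at its start iff $\psi$ holds on the main orbit at all stages after $N_e-R$. This condition does not depend on the starting position.
\end{proof}

\begin{thm}\label{thm:top}
The set of $\mathcal L$-formulas true in all runs is not finitely axiomatisable with the standard rules. The same holds for runs over any class of spaces that contains all finite spaces.
\end{thm}

\begin{proof}
Suppose there is a finite axiomatisation in which each axiom has at most $s$ subformulas, and let $k=2^s+2$. By Lemma~\ref{lem:chi}, $\chi_k$ has a derivation, and we may assume that substitution is applied only to axioms. Let $E$ bound the modal depth of the formulas in it, and form $\mathcal R$.

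Add a new first stage to $\mathcal R$, consisting of an indiscrete space $Z=\{z_i:i\in\mathbb Z_k\}$ on which all variables are false. Send $z_i$ to a point $(j,i)$ with $j\in\{E,E+1\}$. This function is not continuous, but the truth clauses still make sense. In $\mathcal R$, the formula $\Diamond p_0$ holds only at points of positive level, so the second conjunct of $\theta_i$ holds everywhere. Hence $z_i$ satisfies $\nx\theta_i$. Every orbit starting in $Z$ reaches $*$, where $\Diamond p_0$ fails. So $\chi_k$ is false on $Z$.

Modus ponens and necessitation preserve truth at all positions. It therefore suffices to show that every axiom instance $\alpha'$ of depth at most $E$ is true everywhere. This is clear in $\mathcal R$, so let $z\in Z$. Let $\alpha$ be the axiom, and reinterpret its variables as the truth sets of the formulas substituted for them. We must show that $\alpha$ holds at $z$.

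Two of the $k-1>2^s$ points of $Z\setminus\{z\}$ agree on all subformulas of $\alpha$. Delete one of them, say $z_a$. Choose $j$ with $E\leq j<E+k$ and $j+a=0$ in $\mathbb Z_k$, and redirect every remaining $z_i$ to $(j,i)$. These points exist and form a cluster, so we now have a run of finite spaces. Thus $\alpha$ is true in it.

By Lemma~\ref{lem:indist}(c), the old and new images of $z_i$ agree on all subformulas of $\alpha$. Induction on these subformulas shows that the change does not affect their truth on $Z\setminus\{z_a\}$. The cases of $\nx$ and $\hf$ use the agreement just noted, and the case of $\Box$ uses the fact that a point agreeing with $z_a$ remains. So $\alpha$ was true at $z$ before the change, as required.
\end{proof}

\section{Conclusions and Further Work}

Corollary~\ref{cor:grz} and Theorems~\ref{thm:gamma} and~\ref{thm:top}, read through Remark~\ref{rem:self}, settle all four cases of the last two questions of~\cite{DPL}. With finite iterations, there is a finite axiomatisation over $\Grz$ spaces and over polyhedra without $\gamma$. There is none over all spaces or over polyhedra with $\gamma$. Theorem~\ref{thm:main} shows that, for PL maps and without $\gamma$, a failure of heredity is the only obstruction. It has the same effect as the reachability operator: both allow a formula to demand a connection between two regions.

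Our decision procedure for homeomorphisms does not produce a calculus.

\begin{question}
For which hereditary classes $\C$ of bounded dimension is $\hD(\C)$ finitely axiomatisable?
\end{question}

The positive results also allow the map to change from stage to stage, or use disjoint unions to simulate this. A single map on a fixed space may validate further formulas. In dimension at least $2$, Proposition~\ref{prop:examples} and Lemmas~\ref{lem:build} and~\ref{lem:collapse} show that the resulting logic is still not c.e., provided that valuations may depend on the stage. This leaves dimension $1$.

\begin{question}
Is the logic of the PL self-maps of a fixed finite graph, with finite iterations and without $\gamma$, always decidable?
\end{question}

Finally, all our results concern finite iterations. For infinite time, one could admit exactly those models in which every formula has a polyhedral truth set.

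\begin{question}
For which classes of polyhedra is the logic of these infinite-time models c.e.?
\end{question}

\end{document}
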